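# Robustness to Heterogeneity Is Free in Judge Designs with Many Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** With many weak instruments, limited information maximum likelihood (LIML) is more precise than the jackknife IV estimator (JIVE) when effects are constant. When they are not, only JIVE is guaranteed to estimate a convex average of local average treatment effects (LATEs). This paper shows that the trade-off disappears in the judge design with a binary treatment. I instrument each case with the posterior mean of its judge's leniency, given the decisions *and outcomes* of the judge's other cases. Under monotonicity, this instrument weights every LATE nonnegatively, even if the model behind the posterior is wrong. A feasible version yields valid inference under arbitrary heterogeneity and arbitrarily weak identification, with as few as two cases per judge. When the LATEs are equal and consistently estimable, the same procedure is asymptotically most powerful among all tests, including those that assume equality. Its asymptotic variance never exceeds that of LIML and can be smaller by any factor.

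## 1 Introduction

Examiner designs use the random assignment of cases to judges to estimate the effects of incarceration (Kling, 2006), prosecution (Agan et al., 2023), and many other decisions. The judge indicators are many instruments, and each is weak. Researchers then face a choice identified by Kolesár (2013). If effects are constant, LIML is more precise than JIVE. If they are heterogeneous, JIVE estimates a convex average of LATEs, while the LIML estimand can lie outside their range. Current advice favors the jackknife (Goldsmith-Pinkham et al., 2025).

Yap (2024) gives this approach its strongest justification. His jackknife score (LM) test is valid under both weak identification and heterogeneity. It is also asymptotically uniformly most powerful unbiased among functions of three jackknife statistics. That result leaves open whether robustness has to cost precision once other statistics and other convex averages are allowed. I show that, in the judge design that is Yap's leading example, it asymptotically costs none.

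Section 2 describes the trade-off. Section 3 introduces *monotone instruments*, which are leave-one-out leniency measures that may depend on other cases' outcomes. They always deliver nonnegative weights and a valid LM test. The key observation is that every posterior mean of leniency computed from a threshold model is monotone.

Section 4 contains the main result. I derive the power envelope for all tests that are valid under constant effects, and construct one heterogeneity-robust procedure that attains it whenever consistent estimation is possible. When it is not possible, robust tests still attain the envelope point by point, within a fixed distance of the null. Section 5 compares the resulting variance with those of JIVE and LIML.

This paper relates to three strands of literature. First, it adds to work on inference with weak or many instruments and heterogeneity (Evdokimov and Kolesár, 2018; Yap, 2024; Kolesár et al., 2026; Vestre, 2026). These papers take the two-stage least squares or JIVE estimand as given. I require only that the estimand be a convex average of LATEs.

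Second, it adds to work on efficiency with many instruments (Hahn, 2002; Chioda and Jansson, 2009; van der Laan et al., 2025). Treating first-stage coefficients as random follows Chamberlain and Imbens (2004), and Sølvsten (2020) showed that LIML can be improved when errors are not normal. These papers do not study the signs of the weights on LATEs. The contribution here is that full efficiency is compatible with nonnegative weights.

Third, it adds to work on which IV estimands are causal. Imbens and Angrist (1994) showed that an instrument increasing in the propensity score gives nonnegative weights. Coussens and Spiess (2021) gain precision by reweighting compliers with covariates. With a fixed number of instruments, Chow and Kasahara (2026) show that efficient weighting can produce negative weights. My argument combines the density inequalities implied by the threshold model (Heckman and Vytlacil, 2005; Kitagawa, 2015) with the classical monotone likelihood ratio argument (Milgrom, 1981).

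## 2 The Trade-off in Conventional Practice

### 2.1 Setting

There are $K$ judges with $c\ge2$ cases each, and $n=Kc$. Cases have i.i.d. unobservables $(Y(0),Y(1),v)$, with $Y(0),Y(1)\in[0,1]$ and $v\sim U[0,1]$. Their joint distribution is otherwise unrestricted. Judge $k$ has leniency $\lambda_k$, and
$$X_{ki}=1\{\lambda_k>v_{ki}\},\qquad Y_{ki}=Y_{ki}(X_{ki}).\tag{1}$$
I call $W=(Y,X)$ the *record* of a case. It has law $Q_\lambda$ under leniency $\lambda$, and $E_\lambda$ is the corresponding expectation. The LATE between judges $k$ and $l$ is
$$\beta_{kl}=\frac{E_{\lambda_k}Y-E_{\lambda_l}Y}{\lambda_k-\lambda_l}.$$
Effects are *constant* if all LATEs equal some $\beta$. Individual effects may still vary.

Limits are taken as $K\to\infty$. The caseload, the leniencies and the distribution of cases may all change with $K$.

### 2.2 Issue with JIVE

Suppose effects are constant. Let $\bar\lambda$ and $\Lambda$ be the mean and variance of leniency, and let $e$ be $Y-\beta X$ minus its mean. Write $\sigma^2=\operatorname{Var}(e)$, $\sigma_X^2=\operatorname{Var}(X)$ and $\rho=\operatorname{corr}(X,e)$. When heteroskedasticity across judges is negligible, the standard many-instrument variances (Bekker, 1994; Chao et al., 2012) are
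$$V_{\rm JIVE}=\frac{\sigma^2}{n\Lambda}\Big(1+\frac{(1+\rho^2)\sigma_X^2}{(c-1)\Lambda}\Big),\qquad V_{\rm LIML}=\frac{\sigma^2}{n\Lambda}\Big(1+\frac{(1-\rho^2)\sigma_X^2}{(c-1)\Lambda}\Big).\tag{2}$$
When $c\Lambda$ is small, the second terms dominate and JIVE loses a factor $(1+\rho^2)/(1-\rho^2)$.

### 2.3 Issue with LIML

Take three equally common leniencies $\frac12-s,\frac12,\frac12+s$, with LATEs $-0.8$ and $0.9$ on the two margins. Let the outcome be binary, with mean $0.05$ among both the always treated and the never treated.

The LIML estimand minimizes the between-judge share of the variance of $Y-bX$. As $s\to0$, this share is proportional to
$$\frac{(b-0.05)^2+1.7^2/12}{b^2+0.19},$$
which is smallest at $b\approx1.22$. No effect on a binary outcome can be that large.

## 3 Valid Inference

This section describes the instruments that preserve a causal interpretation, and then gives a test that is valid for them.

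### 3.1 Monotone Instruments

An *instrument* is a bounded symmetric function $z$ of $c-1$ records $w_i=(y_i,x_i)$. Case $i$ of judge $k$ receives $Z_{ki}=z(W_{k,-i})$, computed from the judge's other cases. Let $\hat\beta$ be the slope in the IV regression of $Y$ on $X$ and a constant. JIVE uses
$$\xi=c^{-1/2}\textstyle\sum_i x_i.$$
More generally, $z=c^{-1/2}\sum_i g(w_i)$ is *additive* with score $g$.

Given the judge, $Z_{ki}$ is independent of $W_{ki}$. The estimand is therefore
$$\beta_z=\frac{\sum_{k<l}\omega_{kl}\beta_{kl}}{\sum_{k<l}\omega_{kl}},\qquad \omega_{kl}=(E_{\lambda_k}z-E_{\lambda_l}z)(\lambda_k-\lambda_l).\tag{3}$$
If all the weights vanish, $\beta_z$ denotes any number in $[-1,1]$.

Call $z$ *monotone* if replacing an untreated record $(y',0)$ by a treated record $(y,1)$ never lowers it, whatever $y$ and $y'$ are.

**Theorem 1.**

*(a) If $z$ is monotone, then $\omega_{kl}\ge0$ for all leniencies and every distribution of cases.*

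*(b) Let $\Gamma$ be any distribution on a bounded set of real numbers. Let $f_u(w)>0$ be bounded, with $f_u(y,1)$ nondecreasing and $f_u(y,0)$ nonincreasing in $u$. Then the following instrument is monotone:*
$$z(w_1,\dots,w_{c-1})=\frac{\int u\prod_i f_u(w_i)\,d\Gamma(u)}{\int\prod_i f_u(w_i)\,d\Gamma(u)}.\tag{4}$$

The densities of a threshold model are ordered as in (b), because raising leniency only adds treated cases and removes untreated ones. Thus (4) covers posterior means of leniency. Neither the prior nor the likelihood has to be correct.

**Remark 1.** The LIML estimand equals $\beta_z$ for the score that maximizes the between-judge share of variance among *linear* functions of $(y,x)$. Linearity causes the failure in Section 2.3. For any centered $g$, the score $(2x-1)|g|$ is monotone and has no larger variance. It also separates every pair of judges at least as much as $g$ does, since
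$$|g(Y(1),1)-g(Y(0),0)|\le|g(Y(1),1)|+|g(Y(0),0)|.$$
Without linearity, the LIML criterion can therefore be maximized over monotone scores at no loss.

### 3.2 Test and Asymptotic Distribution

Let $e_{ki}(b)=Y_{ki}-bX_{ki}$, and let $\bar Z$ and $\bar e(b)$ be sample means. Define
$$\hat U_k(b)=c^{-1/2}\sum_i(Z_{ki}-\bar Z)\big(e_{ki}(b)-\bar e(b)\big),\qquad T(b)=\frac{\sum_k\hat U_k(b)}{\big(\sum_k\hat U_k(b)^2\big)^{1/2}}.$$
This is the LM statistic, clustered by judge. With $q_\alpha=\Phi^{-1}(1-\alpha)$ and $\alpha<1/2$, the confidence set is $\mathcal C=\{b:|T(b)|\le q_{\alpha/2}\}$.

Define $\hat U_k^X$ in the same way, with $X$ in place of $e(b)$. The clustered standard error of $\hat\beta$ is
$$\widehat{se}=\Big(\sum_k\hat U_k(\hat\beta)^2\Big)^{1/2}\Big/\Big|\sum_k\hat U_k^X\Big|.$$

For $L\ge1$, let $\mathcal Z_L$ contain the instruments with two properties. Changing one record moves $z$ by at most $L/\sqrt c$. Replacing an untreated record by a treated one raises $z$ by at least $1/(L\sqrt c)$. For example, $\xi\in\mathcal Z_1$.

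**Assumption 1.** The leniencies are nonrandom, and for some $C<\infty$:

(a) The covariance matrix of $(Y,X)$ under each $Q_{\lambda_k}$ has eigenvalues at least $1/C$.

(b) $\max_k(\lambda_k-\bar\lambda)^2\le C(\Lambda+1/c)$.

Part (b) prevents a few judges from dominating. Heterogeneity is unrestricted, and $\Lambda$ may be zero.

**Theorem 2.** *Suppose Assumption 1 holds, $z\in\mathcal Z_L$ and $L^8/K\to0$. For any sequence $b\in[\beta_z,1]$,*
$$\limsup\Pr(T(b)>q_\alpha)\le\alpha.$$
*The same holds for $-T(b)$ when $b\in[-1,\beta_z]$. In particular, $\liminf\Pr(\beta_z\in\mathcal C)\ge1-\alpha$.*

**Remark 2.** The squared denominator of $T$ estimates a sum of second moments, which is at least the sum of variances. The test can therefore be conservative under heterogeneity. In exchange, it allows nonlinear instruments and needs two cases per judge, whereas the leave-three-out estimator needs four.

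## 4 Power Properties

This section compares monotone instruments with all procedures that are allowed to assume constant effects.

### 4.1 Efficiency Bound

For power calculations, leniencies are i.i.d. from an unknown distribution $G$, independently of the cases. Now $\bar\lambda$ and $\Lambda$ denote the mean and variance of $G$. Let $\bar Q=\int Q_\lambda\,dG$, and let $P$ be the law of the data.

**Assumption 2.** For some $C<\infty$ and a positive sequence $s\to0$:

(a) $G$ is supported on $I=[\bar\lambda-s,\bar\lambda+s]$, and $\Lambda\ge s^2/C$. The covariance matrix of $(Y,X)$ under $\bar Q$ has eigenvalues at least $1/C$.

(b) For $\lambda\in I$, $dQ_\lambda=(1+h_\lambda)\,d\bar Q$ with $\int h_\lambda\,dG=0$. For distinct $\lambda,\lambda'\in I$, the function
$$(2x-1)\,\frac{h_\lambda(y,x)-h_{\lambda'}(y,x)}{\lambda-\lambda'}$$
takes values in $[1/C,C]$ and is $C$-Lipschitz in $y\in[0,1]$.

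(c) The LATE between any two leniencies in $I$ equals $\beta$.

The condition $s\to0$ says that each instrument is weak. It does not restrict $c$ or $cs^2$. The function in (b) is the density of compliers' outcomes relative to $\bar Q$. For a binary outcome, (b) holds when the four cell probabilities and the compliers' outcome probabilities are bounded away from zero.

Define the *Bayes leniency* $z^*$ and the associated quantities
$$z^*=E[\lambda-\bar\lambda\mid W_1,\dots,W_{c-1}],\qquad\Lambda^*=\operatorname{Var}(z^*),\qquad V^*=\frac{\sigma^2}{n\Lambda^*}.$$
By Theorem 1, $z^*$ is monotone. Identification strength is measured by
$$\tau=\sqrt K\min(1,cs^2),$$
which diverges exactly when the concentration parameter of Mikusheva and Sun (2022) and Yap (2024) does.

Call a test of $\beta_0$ *valid under constant effects* if its limiting rejection probability is at most $\alpha$ along every sequence that satisfies Assumption 2, for some $C$, with effect $\beta_0$.

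**Theorem 3.** *Suppose Assumption 2 holds and $\tau\to\infty$. There are constant-effects models $P_t$, with effects $\beta_t=\beta+t+O(t^2)$, such that whenever $t/\sqrt{V^*}\to a\in\mathbb R$,*
$$\log\frac{dP_t}{dP}=aN_K-\frac{a^2}2+o_P(1),\qquad N_K\xrightarrow{d}N(0,1).$$
*Consequently:*

*(a) If $\beta_0=\beta-a\sqrt{V^*}$ with $a>0$, every test that is valid under constant effects has limiting power at most $\Phi(a-q_\alpha)$ at $P$.*

*(b) If an estimator $\tilde\beta$ is regular, meaning that $(\tilde\beta-\beta_t)/\sqrt{V^*}$ has the same limit law under all these sequences $P_t$, then that law has variance at least one.*

### 4.2 Optimality Result

Since $z^*$ is unknown, I choose the instrument on a pilot sample. Every candidate is monotone, so a poor choice affects precision but not the causal interpretation.

A *step function* is a rational-valued function of $(y,x)$ that, for each $x$, is constant on each of finitely many intervals with rational endpoints. Candidates are of two kinds. The first kind is additive, with a step function $g$ such that $\min_yg(y,1)>\max_yg(y,0)$. The second kind is
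$$z=\frac{\sum_ju_j\pi_j\exp(\ell_j)}{\sum_j\pi_j\exp(\ell_j)}+\frac{\xi}{N},\qquad \ell_j=c^{-1/2}\sum_i\big(g_j(w_i)-\hat g_j\big).\tag{5}$$
Here $N$ is a positive integer, and $u_1<\dots<u_d$ in $[-1,1]$ and $\pi_j>0$ are rational. The $g_j$ are step functions, with $g_j(y,1)$ nondecreasing and $g_j(y,0)$ nonincreasing in $j$. Each $\hat g_j$ is a pilot sample mean of $g_j$.

The ratio in (5) has the form (4). Each candidate therefore lies in some $\mathcal Z_L$, with $L$ independent of $c$ and the $\hat g_j$. List the countably many candidates so that the $j$th lies in $\mathcal Z_j$, repeating $\xi$ where necessary.

Put the judges in random order, and proceed as follows.

1. For $j=\lfloor\frac12\log_2K\rfloor,\dots,3$ in decreasing order, take the next $m_j=\lfloor2^{-j}K\rfloor$ judges. Compute their first-stage statistic $F_j=m_j^{-1/2}\sum_k\hat U_k^X$ with instrument $\xi$. Stop at the first $j$ with $F_j>j^{10}$, and call it $J$. If there is none, set $\hat z=\xi$ and skip Step 2.
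2. Compute the means in (5) from the next $m_J$ judges. On the following $m_J$ judges, let $\hat z$ minimize $\widehat{se}$ among the first $J$ candidates.
3. Compute $\hat\beta$, $T$ and $\mathcal C$ with $\hat z$ from the remaining judges, who number at least $K/2$.

These tuning constants are chosen for the proof and are not calibrated for small samples.

**Theorem 4.** *The procedure has both of the following properties.*

*(a) Under Assumption 1, the conclusions of Theorem 2 hold, conditionally on the ordering and the pilot with probability tending to one. In particular, $\liminf\Pr(\beta_{\hat z}\in\mathcal C)\ge1-\alpha$, where $\beta_{\hat z}$ is a convex average of LATEs among the remaining judges.*

*(b) Under Assumption 2 with $\tau\to\infty$,*
$$\frac{\hat\beta-\beta}{\sqrt{V^*}}=N_K+o_P(1),\qquad T\big(\beta-a\sqrt{V^*}\big)=N_K+a+o_P(1).$$
*Hence $\hat\beta$ is regular, and both bounds of Theorem 3 are attained. With probability tending to one, $\mathcal C$ is an interval with endpoints $\hat\beta\pm q_{\alpha/2}\sqrt{V^*}(1+o_P(1))$.*

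Part (b) holds at every sequence satisfying Assumption 2, however slowly $\tau$ diverges. A researcher who knew that effects were constant could not do better.

There is no conflict with Yap's optimality result. The statistic $T$ is not a function of his three statistics, and under heterogeneity it targets a different convex average.

### 4.3 Weak Identification

When $\tau$ is bounded, $\beta$ cannot be estimated consistently. Even then, requiring robustness does not lower the power envelope near the null.

**Theorem 5.** *Suppose Assumption 2 holds and $\tau$ is bounded. There are $\delta>0$ and $L$, depending only on $C$, with the following property. For any $\beta_0\in[\beta-\delta,\beta)$, there is an additive $z\in\mathcal Z_L$ whose test $T(\beta_0)>q_\alpha$ is asymptotically at least as powerful at $P$ as every test that is valid under constant effects.*

Here $z$ depends on the alternative $P$, so the result concerns the envelope and does not give a single best test. Each of these tests is robust by Theorem 2.

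## 5 Comparison with JIVE and LIML

Let $g^*(w)=\operatorname{Cov}_G(\lambda,h_\lambda(w))/\Lambda$. Then $|g^*|\,d\bar Q$, restricted to treatment status $x$, is the distribution of $Y(x)$ among compliers under the JIVE weights. Let $\chi_x^2$ be its chi-squared divergence from the distribution of $Y$ given $X=x$, and set
$$\chi^2=(1-\bar\lambda)\chi_1^2+\bar\lambda\chi_0^2.$$

**Proposition 1.** *Under Assumption 2, $V^*\le V_{\rm LIML}\le V_{\rm JIVE}$. If also $cs^2\to0$, then*
$$V^*=\frac{\sigma^2\sigma_X^2}{n(c-1)\Lambda^2}\cdot\frac{1+o(1)}{1+\chi^2}.$$
*Moreover, $1/(1+\chi^2)\le1-\rho^2$, with equality only if $g^*$ is $\bar Q$-almost surely affine in $(y,x)$.*

When $cs^2\to0$, the additive instrument with score $g^*$ is efficient. It counts a decision heavily when the outcome suggests that the case was a close call.

Table 1 evaluates the three variance factors for a binary outcome, with $\bar\lambda=1/2$ and $\beta=0$. The first three columns are outcome means. If the two rates of $0.10$ in the last row are lowered toward zero, the gain over LIML grows without bound.

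**Table 1: Variance factors when $cs^2\to0$**

| Treated | Untreated | Compliers | JIVE: $1+\rho^2$ | LIML: $1-\rho^2$ | This paper: $1/(1+\chi^2)$ |
|---|---|---|---|---|---|
| 0.80 | 0.20 | 0.50 | 1.36 | 0.64 | 0.64 |
| 0.60 | 0.05 | 0.40 | 1.34 | 0.66 | 0.42 |
| 0.10 | 0.10 | 0.40 | 1.00 | 1.00 | 0.50 |

## 6 Conclusion

In the judge design with many weak instruments, a researcher need not choose between efficiency and a causal interpretation. The monotonicity condition that gives JIVE its interpretation also makes the efficient instrument monotone. The theorems cover a binary treatment, bounded outcomes and equal caseloads, without covariates, and efficiency is measured at constant effects. Whether robustness remains free under weaker forms of monotonicity, or when differences between judges do not vanish, is left open.

## Appendix: Main Proofs

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $C$ unless stated otherwise. I write $Qg=\int g\,dQ$ and $\|\cdot\|_p$ for the $L^p$ norm.

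I use the bounded differences inequality in the following form. If a function of at most $c$ independent variables moves by at most $L/\sqrt c$ with each variable, its centered $L^8$ norm is $O(L)$. Le Cam's lemmas, the local Neyman–Pearson bound and the convolution theorem are used as in van der Vaart (1998, Chapters 6, 8, 9 and 15).

### A.1 Validity

**Proof of Theorem 1.** (a) Fix the unobservables of $c-1$ cases and raise $\lambda$. Each record either stays the same or changes from $(Y(0),0)$ to $(Y(1),1)$. So $z$ does not fall, and $E_\lambda z$ is nondecreasing.

(b) Fix $c-2$ records $W'$, and let $\Pi$ be the posterior given them. Then
$$z(w,W')=E_\Pi u+\frac{\operatorname{Cov}_\Pi(u,f_u(w))}{E_\Pi f_u(w)}.\tag{6}$$
The covariance is nonnegative if $w$ is treated and nonpositive if it is not. ∎

For the next lemma, $G$ is either the empirical distribution of leniencies in Assumption 1 or the distribution in Assumption 2. Let $B^2=1+c\Lambda$, $b\in[-1,1]$ and $z\in\mathcal Z_L$. Let $\tilde e$ and $\tilde z$ be $e(b)$ and $z$, centered at their means when $\lambda\sim G$. For one judge, define
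$$\epsilon=c^{-1/2}\sum_i\tilde e_i,\qquad\zeta=c^{-1}\sum_i\tilde z(W_{-i}),\qquad U=c^{-1/2}\sum_i\tilde e_i\,\tilde z(W_{-i}).$$
With bars denoting averages over judges,
$$\hat U_k-U_k=-\bar\zeta\epsilon_k-\bar\epsilon\zeta_k+\bar\epsilon\bar\zeta.\tag{7}$$

**Lemma 1.**

*(a) We have $|E_\lambda\epsilon|\lesssim B$, $|E_\lambda\zeta|\lesssim LB$ and $E_\lambda U=E_\lambda\epsilon\,E_\lambda\zeta$. Given $\lambda$, the centered $L^4$ norms of $\epsilon,\zeta,U$ are $O(1),O(L),O(LB)$. The same holds with $X$ in place of $e(b)$.*

*(b) Let $\kappa=\int\tilde e(w)\tilde z(w,W')\,dQ_\lambda(w)$, where $W'$ holds $c-2$ records. Then*
$$E_\lambda U^2=E_\lambda\tilde e^2\,E_\lambda\tilde z^2+(c-1)E_\lambda\kappa^2,\tag{8}$$
*and $\int E_\lambda U^2\,dG\gtrsim B^2/L^2$.*

*Proof.* (a) The coupling in the proof of Theorem 1 shows that $E_\lambda\epsilon$ and $E_\lambda\zeta$ are Lipschitz in $\lambda$, with constants $2\sqrt c$ and $L\sqrt c$. Both average to zero, and the support of $G$ has diameter $O(B/\sqrt c)$. This bounds the means. The formula for $E_\lambda U$ follows from independence.

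By symmetry, $|\tilde z(W_{-i})-\zeta|\le L/\sqrt c$, so $|U-\epsilon\zeta|\le2L$. The centered $L^8$ norms of $\epsilon$ and $\zeta$ are $O(1)$ and $O(L)$. Expanding $\epsilon\zeta$ around the means gives the bound for $U$.

(b) Given $W'=(W_3,\dots,W_c)$, the product $\tilde e_1\tilde z(W_2,W')\,\tilde e_2\tilde z(W_1,W')$ has mean $\kappa^2$. This proves (8), and hence $\int E_\lambda U^2dG\gtrsim\operatorname{Var}(z)$.

The instrument $z-\xi/L$ is monotone. Its covariance with each $X_i$ given $\lambda$ is therefore nonnegative, and its mean is nondecreasing in $\lambda$. Thus $\operatorname{Cov}(z-\xi/L,\xi)\ge0$, and
$$L^2\operatorname{Var}(z)\ge\operatorname{Var}(\xi)=\tfrac{c-1}{c}\big(E[\lambda(1-\lambda)]+(c-1)\Lambda\big)\gtrsim B^2.\qquad∎$$

**Proof of Theorem 2.** Let $D^2=\sum_kEU_k^2$. By Lemma 1, $D^2\gtrsim KB^2/L^2$ and
$$D^{-4}\sum_kE(U_k-EU_k)^4\lesssim L^8/K\to0.$$
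By Lyapunov's theorem, every subsequence has a further subsequence on which $D^{-1}\sum_k(U_k-EU_k)$ converges to a centered normal law with variance at most one. Also, for $b\ge\beta_z$,
$$\sum_kEU_k=\frac{\sqrt c}{K}\sum_{k<l}\omega_{kl}(\beta_{kl}-b)\le0.$$

For the denominator, use
$$\operatorname{Var}(U_k^2)\le8(EU_k)^2\operatorname{Var}(U_k)+2E(U_k-EU_k)^4.$$
The sum over $k$ is $O(D^2L^2B^2+KL^4B^4)=o(D^4)$. So $\sum_kU_k^2/D^2\to1$ in probability.

Finally, $\bar\epsilon=O_P(K^{-1/2})$ and $\bar\zeta=O_P(LK^{-1/2})$. By (7),
$$\sum_k(\hat U_k-U_k)=O_P(L)=o_P(D),\qquad\sum_k(\hat U_k-U_k)^2=O_P(L^2B^2)=o_P(D^2).$$
Since $q_\alpha>0$, the first claim follows. The other tail is symmetric. ∎

### A.2 The Bound

Assumption 2 holds from here on, except in the proof of Theorem 4(a). Let $\theta=\sqrt c\,s$, so that $B\asymp1+\theta$. The assumption implies
$$\|h_\lambda\|_\infty\lesssim s,\qquad Q_\lambda e=0,\qquad\bar Q(eh_\lambda)=0.$$
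Also, $(2x-1)g^*$ is an average of the functions in Assumption 2(b), so it satisfies the same bounds. Moreover, $\bar Qg^*=\bar Q(eg^*)=0$ and $\bar Q(Xg^*)=1$.

**Lemma 2.** *Let $\phi$ be affine in $(y,x)$, with $\bar Q\phi=0$ and $\|\phi\|_\infty$ below a sufficiently small constant. Replacing $h_\lambda$ by $h_\lambda+(\lambda-\bar\lambda)\phi$ gives a model of the form (1). It satisfies Assumption 2 with a larger $C$, and its effect is*
$$\frac{\beta+\bar Q(Y\phi)}{1+\bar Q(X\phi)}.$$

*Proof.* The new densities are positive and integrate to one. The means of $X$ and $Y$ are affine in $\lambda$, with slopes $1+\bar Q(X\phi)>0$ and $\beta+\bar Q(Y\phi)$. This gives the effect.

Index the new laws $Q'_\lambda$ by their treatment probability. For small $\phi$, the bounds in Assumption 2 persist. In particular, $Q'_\lambda(\cdot\times\{1\})$ increases and $Q'_\lambda(\cdot\times\{0\})$ decreases in $\lambda$. We may therefore define
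$$\Pr(v<\lambda,\,Y(1)\in\cdot)=Q'_\lambda(\cdot\times\{1\}),\qquad\Pr(v\ge\lambda,\,Y(0)\in\cdot)=Q'_\lambda(\cdot\times\{0\})$$
on the range of leniencies. Complete both laws so that $v$ is uniform, and take $Y(0)$ and $Y(1)$ independent given $v$. ∎

**Lemma 3.** *We have $\Lambda^*\asymp s^2\min(1,\theta^2)$. If $\theta\to0$, then $\Lambda^*=(c-1)\Lambda^2\,\bar Q(g^{*2})(1+o(1))$.*

*Proof.* For every instrument, $\operatorname{Cov}(\lambda,z)=\operatorname{Cov}(z^*,z)$. Hence
$$\Lambda^*\ge\operatorname{Cov}(\lambda,z)^2/\operatorname{Var}(z).\tag{9}$$
Taking $z=\xi$ gives the lower bound. Clearly $\Lambda^*\le s^2$.

Now reveal the records one at a time, with successive posteriors $\Pi_j$. By (6), the increments of the posterior mean have conditional variance
$$(1+O(s))\int\operatorname{Cov}_{\Pi_j}(\lambda,h_\lambda(w))^2\,d\bar Q(w)\lesssim s^4.$$
So $\Lambda^*\lesssim cs^4$.

Replacing $\Pi_j$ by $G$ changes the integral by $O(s^4\|\Pi_j-G\|_1)$ and turns it into $\Lambda^2\bar Q(g^{*2})$. With $\bar E$ denoting expectation for i.i.d. records from $\bar Q$,
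$$E\|\Pi_j-G\|_1\le2\int\bar E\Big|\prod_{i\le j}(1+h_\lambda(W_i))-1\Big|\,dG\le2\big((1+O(s^2))^c-1\big)^{1/2}.$$
This vanishes when $\theta\to0$. ∎

Let $P_t$ be the model of Lemma 2 with $\phi=te/\sigma^2$. Its effect is $\beta_t=\beta+t/(1+t\bar Q(Xe)/\sigma^2)$. The likelihood ratio for one judge is
$$E\Big[\prod_i(1+t\eta_i)\,\Big|\,W_1,\dots,W_c\Big],\qquad\eta_i=\frac{(\lambda-\bar\lambda)e_i}{\sigma^2(1+h_\lambda(W_i))}.\tag{10}$$
Given $\lambda$, the $\eta_i$ are i.i.d., centered and $O(s)$. The score is $S=E[\sum_i\eta_i\mid W_1,\dots,W_c]$.

**Lemma 4.** *Uniformly in $c$, $ES^2=(1+O(s))\,c\Lambda^*/\sigma^2$.*

*Proof.* Let $p_j$ be the marginal density of $j$ records of one judge with respect to $\bar Q^j$. By Bayes' rule, $\sigma^2S=\sum_i\psi_i$, where
$$\psi_i=e_i\,z^*(W_{-i})\,\frac{p_{c-1}(W_{-i})}{p_c(W_1,\dots,W_c)}.$$
Since $p_c/p_{c-1}=1+O(s)$, we have $E\psi_1^2=(1+O(s))\sigma^2\Lambda^*$. It remains to show that $c\,|E\psi_1\psi_2|\lesssim s^2\Lambda^*$.

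Condition on $W'=(W_3,\dots,W_c)$. Let $\Pi$ be the posterior, under which $\lambda-\bar\lambda$ has mean $\mu$ and variance $\nu$. Put
$$\bar h=E_\Pi h_\lambda,\qquad d_\lambda=\frac{h_\lambda-\bar h}{1+\bar h},\qquad H(w_1,w_2)=E_\Pi[d_\lambda(w_1)d_\lambda(w_2)].$$
Given $W'$, the pair $(W_1,W_2)$ has density $(1+\bar h(w_1))(1+\bar h(w_2))(1+H)$. Also $z^*(w,W')=\mu_+(w)$, where $\mu_+=\mu+\operatorname{Cov}_\Pi(\lambda,d_\lambda)$. Therefore
$$E[\psi_1\psi_2\mid W']=\iint\frac{(e\mu_+)(w_1)\,(e\mu_+)(w_2)}{1+H(w_1,w_2)}\,d\bar Q\,d\bar Q.$$

Let $r_\lambda=\int|\lambda-\lambda'|\,d\Pi(\lambda')$, so that $E_\Pi r_\lambda^2\le2\nu$ and $|d_\lambda|\lesssim r_\lambda$. Because $\bar Q(e(h_\lambda-\bar h))=0$, we also have $|\bar Q(ed_\lambda)|\lesssim sr_\lambda$. It follows that
$$|H|+|\mu_+-\mu|\lesssim\nu,\qquad|\bar Q(e\mu_+)|\lesssim s\nu,\qquad|\bar Q(e\mu_+d_\lambda)|\lesssim(s|\mu|+\nu)r_\lambda.$$
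Now use $1/(1+H)=1-H+O(\nu^2)$, $|\mu_+|\le s$ and $\nu\le s^2$:
$$E[\psi_1\psi_2\mid W']=\big(\bar Q(e\mu_+)\big)^2-E_\Pi\big(\bar Q(e\mu_+d_\lambda)\big)^2+O(s^2\nu^2)=O\big(s^2\nu(\nu+\mu^2)\big).$$
Since $\nu+\mu^2\le s^2$, we obtain $c|E\psi_1\psi_2|\lesssim s^4\,cE\nu$.

Always $cE\nu\le\theta^2$. If $\theta>1$, then $c$ is large, and comparing the posterior mean with the treated share in $W'$ gives $E\nu\le1/(4(c-2))$. Thus $s^2cE\nu\lesssim s^2\min(1,\theta^2)\asymp\Lambda^*$, as required. ∎

**Proof of Theorem 3.** By Lemma 3, $t=O(1/\tau)\to0$ and $K(t\theta)^4=O(\tau^{-2})\to0$.

Write (10) as $1+tS+R$, where $ER=0$. Let $m_\lambda=E_\lambda\eta_1^2\lesssim s^2$. Conditional Jensen's inequality gives
$$ER^2\le E\big[(1+t^2m_\lambda)^c-1-ct^2m_\lambda\big]\lesssim(t\theta)^4,\qquad E(tS)^4\le t^4E\Big(\sum_i\eta_i\Big)^4\lesssim(t\theta)^4.$$
So $\sum_kR_k$, $\sum_kR_k^2$ and $\max_k|tS_k|$ are $o_P(1)$. By Lemma 4, $t^2\sum_kS_k^2\to a^2$ in probability.

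The same fourth-moment bound, applied with $a=1$, shows that
$$N_K=\sum_kS_k\big/(K\,ES^2)^{1/2}$$
is asymptotically standard normal. Expanding the logarithm gives the stated expansion.

For (a), choose $t$ with $\beta_t=\beta_0$ and apply the Neyman–Pearson lemma to the null $P_t$ against $P$. Part (b) is the convolution theorem. ∎

**Proof of Proposition 1.** Let $g=X-\bar\lambda-e\,\bar Q(Xe)/\sigma^2$. Then $Q_\lambda g=\lambda-\bar\lambda$ and $\bar Q(g^2)=(1-\rho^2)\sigma_X^2$. Applying (9) to the additive instrument with score $g$,
$$\frac1{\Lambda^*}\le\frac{(1-\rho^2)\sigma_X^2+(c-2)\Lambda}{(c-1)\Lambda^2}.$$
This gives $V^*\le V_{\rm LIML}$. Next,
$$\bar Q(g^{*2})=\frac{1+\chi_1^2}{\bar\lambda}+\frac{1+\chi_0^2}{1-\bar\lambda}=\frac{1+\chi^2}{\sigma_X^2},$$
so Lemma 3 gives the formula for $V^*$. The last claim is the Cauchy–Schwarz inequality applied to $\bar Q(gg^*)=1$. ∎

### A.3 Attaining the Bound

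Take $b=\beta$ in the definition of $U$. Let
$$A=\sqrt c\operatorname{Cov}(\lambda,z),\qquad\operatorname{eff}(z)=\frac{V^*}{EU^2/(KA^2)}.$$
By (8),
$$\operatorname{eff}(z)=\frac{\operatorname{corr}(z,z^*)^2}{1+O(s)+(c-1)E\kappa^2/(\sigma^2\operatorname{Var}z)}.\tag{11}$$

**Lemma 5.** *Suppose $\theta$ converges in $[0,\infty]$, and the means in (5) come from an independent sample of judges whose size diverges. For every $\varepsilon>0$, there is a finite set of candidates that, with probability tending to one, contains one with $\operatorname{eff}\ge1-\varepsilon$.*

*Proof.* To *round* a function, round both its argument $y$ and its value down to multiples of $1/N$. Rounding preserves order. It moves a Lipschitz function by $O(1/N)$, and it maps a uniformly bounded family to finitely many step functions. It suffices to find, in a finite set that depends on $N$, a candidate with $\operatorname{eff}\ge1-O(1/N)-o_P(1)$.

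*Case $\theta\to\infty$.* Take $z=\xi$. Then $(c-1)\kappa^2\lesssim1$ and $\operatorname{Var}(\xi)\to\infty$. Also $\operatorname{corr}(\xi,z^*)\ge\operatorname{corr}(\xi,\lambda)\to1$. Now apply (11).

*Case $\theta\to0$.* Let $g$ be $g^*$ rounded, which defines an additive candidate for large $N$. Then
$$\operatorname{Cov}(\lambda,z)=\tfrac{c-1}{\sqrt c}\Lambda\,\bar Q(gg^*),\qquad\operatorname{Var}(z)=\tfrac{c-1}c\big(\operatorname{Var}_{\bar Q}g+O(\theta^2)\big).$$
Also $\sqrt c\,\kappa=Q_\lambda(eg)=O(1/N+s)$. Lemma 3 and (11) give the claim.

*Case $\theta\to\theta_0\in(0,\infty)$.* Constants may now depend on $\theta_0$, and $c\to\infty$. Let
$$u=(\lambda-\bar\lambda)/s,\qquad\gamma_\lambda=\sqrt c\log(1+h_\lambda),\qquad b_\lambda=(c-1)\bar Q\big(\log(1+h_\lambda)-h_\lambda\big).$$
Both $\gamma_\lambda$ and $b_\lambda$ are uniformly bounded and Lipschitz in $u$, and $\gamma_\lambda$ is uniformly Lipschitz in $y$. The log density of $c-1$ records is
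$$l_\lambda=c^{-1/2}\sum_i\big(\gamma_\lambda(W_i)-\bar Q\gamma_\lambda\big)+b_\lambda.$$

Split $[-1,1]$ into cells of length $1/N$ with left endpoints $u_j$. Let $b_j$ be $b_\lambda$ at $u=u_j$, and let $g_j$ be $\gamma_\lambda$ at $u=u_j$, rounded. Let $\pi_j$ be $\Pr(u\in\text{cell }j)\exp(b_j)$, rounded up to a positive multiple of $N^{-2}$. This defines one of finitely many candidates $z=z_0+\xi/N$ of the form (5).

For $\lambda$ in cell $j$, let $\Delta=\ell_j+b_j-l_\lambda$. Given the pilot, $\Delta$ is a sum of independent terms with ranges $O(1/(N\sqrt c))$. Its mean is
$$E_\lambda\Delta=\tfrac{c-1}{\sqrt c}\big[(Q_\lambda-\bar Q)(g_j-\gamma_\lambda)+\bar Qg_j-\hat g_j\big]+b_j-b_\lambda=O(1/N)+o_P(1).$$
The last step uses that a pilot of $m$ judges gives $\operatorname{Var}(\hat g_j)\lesssim1/(cm)$. By Hoeffding's lemma,
$$\bar E\,|\exp(\ell_j+b_j)-\exp(l_\lambda)|=E_\lambda|\exp(\Delta)-1|=O(1/N)+o_P(1).$$
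Rounding the weights adds total mass with $\bar E$-expectation at most $N^{-2}\sum_j\bar E\exp(\ell_j)=O(1/N)+o_P(1)$.

For finite measures $M$ and $M'$, the normalized means of a function bounded by one differ by at most $2\|M-M'\|_1/\|M\|_1$. Apply this to $M=\exp(l_\lambda)\,dG$ and its approximation above. The mass of $M$ is $p_{c-1}$, the density of the records, and $|u-u_j|\le1/N$. Hence $E|z_0-z^*/s|=O(1/N)+o_P(1)$. Both functions are bounded by one, and $\operatorname{Var}(z^*/s)\asymp1\asymp\operatorname{Var}(\xi)$. So for large $N$,
$$\operatorname{Var}(z)\asymp1,\qquad\operatorname{corr}(z,z^*)^2=1-O(1/N)-o_P(1).$$

It remains to bound $\kappa$. As a function of $(\ell_j)$, $z_0$ satisfies $\sum_j|\partial_jz_0|\le2$. Its second derivative in any direction $x$ is $O(\|x\|_\infty^2)$. Expand in the contribution $g_j(w)/\sqrt c$ of one record, and use $Q_\lambda e=0$:
$$\sqrt c\,|\kappa|\lesssim\max_j|Q_\lambda(eg_j)|+c^{-1/2}+1/N.$$
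Each $g_j$ equals $\sqrt c\,h_{\lambda'}+O(1/N+s)$ for some $\lambda'$, and $\bar Q(eh_{\lambda'})=0$. So the right side is $O(1/N+s)$, and (11) gives the claim. ∎

**Lemma 6.** *Compute the statistics from $m$ judges with a nonrandom $z\in\mathcal Z_L$. Let $\tau_m=\sqrt m\min(1,\theta^2)$, $\hat U_k=\hat U_k(\beta)$ and $M\ge1$. Outside an event of probability $O(1/M)$,*
$$\Big|\sum_k(\hat U_k-U_k)\Big|\le MLB,\qquad\frac{\sum_k\hat U_k^2}{m\,EU^2}=1+O\Big(\frac{ML^4}{\sqrt m}\Big),\qquad\frac{\sum_k\hat U_k^X}{mA}=1+O\Big(\frac{ML^2}{\tau_m}\Big).$$
*If $M^2L^4/\tau_m$ is below a sufficiently small constant, then also*
$$\widehat{se}^2=\frac Km\,\frac{V^*}{\operatorname{eff}(z)}\Big(1+O\Big(\frac{M^2L^4}{\tau_m}\Big)\Big),\qquad\varrho:=\frac{\big(\sum_k(\hat U_k^X)^2\big)^{1/2}}{\sum_k\hat U_k^X}\lesssim\frac{ML^2}{\tau_m}.$$

*Proof.* Let $U^X$ be $U$ with $X$ in place of $e$, so that $EU^X=A$. Since $z-\xi/L$ is monotone, $A\ge(c-1)\Lambda/L\gtrsim\theta^2/L$. Under constant effects $E_\lambda\epsilon=0$, so Lemma 1 gives
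$$EU=0,\qquad B/L\lesssim\|U\|_2\le\|U\|_4\lesssim LB,\qquad\|U^X\|_4\lesssim LB^2.$$

We also have $\|\bar\epsilon\|_4\lesssim m^{-1/2}$ and $\|\bar\zeta\|_4\lesssim LBm^{-1/2}$. By (7), both the sum and the Euclidean norm of the vector $(\hat U_k-U_k)_k$ have $L^2$ norm $O(LB)$. For $X$, the corresponding bound is $O(LB^2)$.

Markov's inequality and $B^2/\theta^2\asymp1/\min(1,\theta^2)$ now give the first display. Outside a further event of probability $O(1/M)$,
$$\Big|\sum_k\hat U_k\Big|\le MLB\sqrt m,\qquad\sum_k(\hat U_k^X)^2\le m(MLB^2)^2.$$
These yield the bound on $\varrho$, and $|\hat\beta-\beta|\lesssim ML^2/(B\tau_m)$.

Finally, $\hat U_k(\hat\beta)=\hat U_k-(\hat\beta-\beta)\hat U_k^X$. The root mean square of the last term is $O(M^2L^3B/\tau_m)=O(M^2L^4/\tau_m)\|U\|_2$. This proves the claim for $\widehat{se}$. ∎

**Proof of Theorem 4.** (a) The remaining judges include the last half in the random order. By Assumption 1(b), the variance of leniency in that half is $\Lambda+O_P(K^{-1/2}(\Lambda+1/c))$. So, with probability tending to one, the remaining judges satisfy Assumption 1 with a larger constant.

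Given the ordering and the pilot, their records keep their original law, and $\hat z\in\mathcal Z_L$ with $L\le\log_2K$. Theorem 2 holds along arbitrary sequences, so it applies conditionally. The weights are nonnegative by Theorem 1.

(b) By passing to subsequences, assume that $\theta$ converges in $[0,\infty]$, and that either $\theta\le1$ throughout or $\theta>1$ throughout. I first show that $J\to\infty$ in probability and that $\tau_{m_J}\ge J^{10}/2$ with probability tending to one. The moment bounds in Lemma 6 give
$$\big\|F_j-\sqrt{m_j}\,(c-1)\Lambda\big\|_2\lesssim B^2.$$

If $\theta>1$, the first statistic examined is at least of order $K^{1/4}$ with probability tending to one. The rule then stops at once, and both claims hold.

If $\theta\le1$, fix $j_0\ge3$. With probability $1-O(1/j_0)$, the error in $F_j$ is at most $j$ for every $j\ge j_0$. Since $\tau\to\infty$, on this event the rule stops at some $J\ge j_0$ for large $K$. Moreover, $\tau_{m_J}\ge\sqrt{m_J}(c-1)\Lambda\ge J^{10}-J$. Letting $j_0\to\infty$ gives both claims.

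Condition on the earlier blocks, and apply Lemma 6 to each of the $J$ candidates with $L=J$ and $M=J^2$. With probability $1-O(1/J)$, all $J$ standard errors have relative error $O(J^{-2})$. Lemma 5 and the upper bound implied by (11) then give $\operatorname{eff}(\hat z)\to1$ in probability.

The pilot uses at most $2^{2-J}K$ judges, so the number $m$ of remaining judges satisfies $m/K\to1$. Applying Lemma 6 to them, with sums over those judges,
$$\frac{\hat\beta-\beta}{\sqrt{V^*}}=\frac{\sum_kU_k}{(m\,EU^2)^{1/2}}+o_P(1),\qquad\frac{\widehat{se}^2}{V^*}\xrightarrow{p}1,\qquad\varrho\xrightarrow{p}0.$$

Since $Q_\lambda e=0$, we have $E[US]=E[U\sum_i\eta_i]=A>0$. By Lemma 4,
$$\operatorname{corr}(U,S)^2=(1+O(s))\operatorname{eff}(\hat z)\xrightarrow{p}1.$$
So $U$ can be replaced by $S$ in the normalized sum. The pilot size is a stopping time, so by Wald's identity the pilot's contribution to $N_K$ has variance $E[K-m]/K\to0$. This proves the expansion of $\hat\beta$. Regularity follows from Le Cam's third lemma.

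Finally, by the triangle inequality,
$$T(b)=\frac{\hat\beta-b}{\widehat{se}+\vartheta_b\,\varrho\,|\hat\beta-b|},\qquad|\vartheta_b|\le1.$$
This gives the expansion of $T$ and the endpoints of $\mathcal C$. The set is an interval because it solves a quadratic inequality whose leading coefficient is positive once $\varrho\,q_{\alpha/2}<1$. ∎

**Proof of Theorem 5.** Let $d=\beta-\beta_0$. Let $e_0$ be $Y-\beta_0X$ centered under $\bar Q$, with variance $\sigma_0^2$, and set $\phi=-de_0/\sigma_0^2$. For small $\delta$, Lemma 2 gives a model $P^0$ with effect $\beta_0$ and perturbed functions $h^0_\lambda$.

Let $g=g^*+\phi/2$. For small $\delta$, $(2x-1)g$ is bounded and at least $1/(2C)$. The additive instrument with score $g$ therefore lies in a fixed $\mathcal Z_L$.

With respect to $\bar Q^c$, the density of one judge's records under $P$ is $1+\Psi+R$, where
$$\Psi=\sum_{i<j}\int h_\lambda(W_i)h_\lambda(W_j)\,dG$$
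and $R$ collects the products of three or more factors. The linear terms vanish because $\int h_\lambda\,dG=0$. Both $\Psi$ and $R$ are centered under $\bar Q^c$, with $\bar E\Psi^4\lesssim\theta^8$ and $\bar ER^2\lesssim\theta^6$.

Here $K\theta^4$ is bounded and $\theta\to0$. As in the proof of Theorem 3, under $\bar Q^n$,
$$\log\frac{dP}{d\bar Q^n}=\sum_k\Psi_k-\frac K2\bar E\Psi^2+o_P(1),$$
and the sum is asymptotically normal along subsequences. The same holds for $P^0$, with $\Psi^0$ built from $h_\lambda^0$. By Le Cam's first lemma, $P$, $P^0$ and $\bar Q^n$ are mutually contiguous.

Since $\int(\lambda-\bar\lambda)h_\lambda\,dG=\Lambda g^*$, direct multiplication gives
$$\Psi-\Psi^0=\frac{d\Lambda}{\sigma_0^2}\sum_{i\ne j}e_0(W_i)g(W_j)=\frac{dc\Lambda}{\sigma_0^2}\,U,$$
where $U$ is evaluated at $\beta_0$. Under $P^0$, the first display of Lemma 6 and Lyapunov's theorem give
$$T(\beta_0)=\sum_kU_k\big/(K\,EU^2)^{1/2}+o_P(1)\xrightarrow{d}N(0,1).$$

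Along subsequences, therefore, $\log(dP/dP^0)=a\,T(\beta_0)-a^2/2+o_P(1)$ for some finite $a\ge0$. The constant term is forced by contiguity. By the Neyman–Pearson lemma, every test with asymptotic level $\alpha$ at $P^0$ has limiting power at most $\Phi(a-q_\alpha)$. By Le Cam's third lemma, the test $T(\beta_0)>q_\alpha$ attains this value. ∎
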